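\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newcommand{\Gap}{\textsf{Gap}}

\title{Sharp Overload Thresholds for Radial Reconfiguration\\ of Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies radial reconfiguration of a distribution network with line
capacities. Vendrell Gallart, Bent and Kia proved that constructing a feasible
radial configuration is weakly NP-complete. We determine how close to feasibility
a polynomial-time algorithm can come, measured by the overload, which is the
largest ratio of flow to capacity on a line. Suppose that a feasible configuration
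exists and that $\mathrm{P}\neq\mathrm{NP}$. With one source and any fixed number
$k$ of sinks, the best overload that can be guaranteed is exactly the positive root
$\rho_k\sim k/\ln k$ of $\rho^k=(\rho+1)^{k-1}$. With two sources and any fixed
$k\geq25$, it is exactly $k$. When each of the $N$ nodes is a source or a sink, it is
$\Theta(N/\log N)$ for one source and $\Theta(N)$ for several. All lower bounds
hold with polynomially bounded data, and all algorithms are deterministic.
Our construction also shows that minimizing quadratic losses with two sources is
NP-hard to approximate within $\Omega(N)$. This improves an $\Omega(\log^2N)$
bound and matches the known algorithm up to a constant factor.
\end{abstract}

\section{Introduction}

Electricity, water and gas networks are built with redundant lines, but are often
operated on a subset of lines that contains no cycle~\cite{BW}. Choosing this
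subset is the radial reconfiguration problem. Before losses can be optimized, the
operator needs a configuration that serves every demand within the line ratings.

Vendrell Gallart, Bent and Kia~\cite{VBK} showed, by a reduction from Partition,
that this feasibility problem is weakly NP-complete. A result of that kind leaves
room for a pseudo-polynomial algorithm, and for fast algorithms that exceed the
ratings only slightly. They also assert that their polynomial-time algorithm
\texttt{FORWARD} finds a feasible configuration whenever one exists. That assertion
would decide an NP-complete problem, so it cannot hold unless
$\mathrm{P}=\mathrm{NP}$, and we do not use it. It does raise the question answered
here: what is the strongest capacity guarantee that an efficient algorithm can give?

Our lower bounds follow the supply path of one large demand. This path cuts smaller
demands off from their own supply lines and must then carry them as well. The flow
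it has collected keeps it off the next, somewhat stronger, supply line, so the flow
grows geometrically. Our single-source algorithm exploits the same recurrence in
reverse, which is why the two bounds meet exactly.

The contributions, stated formally in Theorem~\ref{thm:main}, are as follows.
\begin{itemize}
\item For one source and every fixed number $k$ of sinks, we determine the exact
overload threshold $\rho_k$. For example, $\rho_2=(1+\sqrt5)/2$,
$\rho_3\approx2.148$ and $\rho_{10}\approx5.06$. When $k$ is part of the input, we
attain $(1+o(1))\rho_k$.
\item For $K$ sources and sinks in total, we show that the threshold is exactly
$K-2$ for every fixed $K\geq27$. Two sources already give the worst case.
\item In the model of~\cite{VBK}, where all $N$ nodes are sources or sinks, we
strengthen weak NP-completeness to strong NP-hardness with an overload gap of
$\Omega(N)$, or $\Omega(N/\log N)$ for one source. Both orders are optimal.
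\item We prove a tight $\Omega(N)$ inapproximability bound for loss minimization
with two sources (Corollary~\ref{cor:loss}).
\end{itemize}

\emph{Related work}: Most complexity results on reconfiguration concern losses
rather than capacities. Khodabakhsh et al.~\cite{Kh} proved strong NP-hardness, and
Gupta et al.~\cite{Gu} gave an $O(N)$-approximation for one source. Wallisch et
al.~\cite{Wa} gave an $(N-1)$-approximation in general, with hardness factors
$N^{1-\varepsilon}$ for many sources and $\Omega(\log^2N)$ for two. Greedy bounds for
\texttt{FORWARD} are studied in~\cite{VBK2}.

With one source, a radial configuration is a reversed confluent flow. Strong
NP-hardness alone is implicit in that literature; our contribution is the size of
the gap. For uniform capacities, Chen et al.~\cite{Ch} gave a logarithmic congestion
bound, which we use as a subroutine. Polylogarithmic bounds are known for networks
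whose capacities are monotone along arcs~\cite{SVW,GKQ}. For general node
capacities, the closest result is the $m^{1/2-\varepsilon}$ hardness of Shepherd and
Vetta~\cite{SV} on graphs with $m$ edges. It applies to \emph{strong} congestion,
where no demand may use a node whose capacity is below that demand. Overload
corresponds to their \emph{weak} congestion, which has no such restriction and is
not covered by their bound. Our clause and variable gadget is adapted from the
capacitated two-path reduction of Guruswami et al.~\cite{GKRSY}, which also
underlies~\cite{SV}. The golden ratio appeared earlier in Skutella's lower bound
for single-source unsplittable flow~\cite{Sk}.

\section{Problem Setting}

Let $G=(V,E)$ be a connected undirected graph with $N$ nodes, $m$ edges and rational
capacities $\bar x_e>0$. Each node has a rational value $p_v$, and $\sum_vp_v=0$.
A node is a \emph{source} if $p_v>0$, a \emph{sink} with demand $-p_v$ if $p_v<0$,
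and a \emph{junction} if $p_v=0$. Sources and sinks are \emph{terminals}. The
networks of~\cite{VBK} are the \emph{junction-free} ones. Allowing junctions lets us
count terminals separately from nodes.

A radial configuration is a forest with a flow that satisfies Kirchhoff's law. As
in~\cite{VBK}, flow may pass through a source. Adding edges of zero flow extends the
forest to a spanning tree $T$, and the flow on a tree is unique. We therefore
identify configurations with spanning trees. An edge $e\in T$ carries
$x_e(T)=|p(S)|$, where $S$ is either component of $T-e$ and $p(S)=\sum_{v\in S}p_v$.
Given coefficients $C_e\geq0$, the reconfiguration problem is
\begin{equation}\label{eq:problem}
\min_T\ \sum_{e\in T}C_e\,x_e(T)^2\quad\text{subject to}\quad
x_e(T)\leq\bar x_e\ \text{ for all }e\in T.
\end{equation}

\begin{defn}[Overload]
The overload of $T$ is $\lambda(T)=\max_{e\in T}x_e(T)/\bar x_e$. The tree is
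\emph{feasible} if $\lambda(T)\leq1$.
\end{defn}

Our algorithms work under the standing assumption of~\cite{VBK}.

\begin{assump}[Feasibility]\label{as:feas}
A feasible tree $T^\star$ exists. It is not given to the algorithm.
\end{assump}

An \emph{$\alpha$-algorithm} returns a tree of overload at most $\alpha$ whenever
Assumption~\ref{as:feas} holds. For $\alpha>1$, the problem $\Gap(\alpha)$ is to
distinguish networks with a feasible tree from networks in which every tree has
overload at least $\alpha$. If $\Gap(\alpha)$ is NP-hard, then no polynomial-time
$\alpha'$-algorithm with $\alpha'<\alpha$ exists unless $\mathrm{P}=\mathrm{NP}$:
one could run it for the allotted time and evaluate its output.

\section{Notations}

For $k\geq1$, let $\rho_k$ be the positive solution of
\begin{equation}\label{eq:rho}
(1+1/\rho)^{k-1}=\rho .
\end{equation}
The left side is nonincreasing in $\rho$, so the solution is unique, and
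$\rho\geq\rho_k$ holds exactly when $(1+1/\rho)^{k-1}\leq\rho$.

In a rooted tree, a node is \emph{below} an edge if its path to the root uses that
edge. With a single source as the root, an edge carries the total demand below it.
The \emph{fundamental cut} of $e\in T$ is the set of edges of $G$ between the two
components of $T-e$. We use three published results.

\begin{description}
\item[(T1) Robertson and Seymour~\cite{RS}.] Fix an integer $t$. Given an undirected
graph and node sets $Z_1,\dots,Z_l$ of total size at most $t$, one can decide in
polynomial time whether there are node-disjoint trees containing $Z_1,\dots,Z_l$,
respectively. Deleting edges one at a time then finds the trees.
\item[(T2) Chen et al.~\cite{Ch}.] Consider a digraph with nonnegative node supplies
and $\tau$ absorbing nodes. Suppose that a flow routes all supplies to absorbing
nodes, with at most $B$ units through each node, its own supply included. Then one
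can find in polynomial time such a flow with bound $(1+\ln\tau)B$ in which each node
uses at most one outgoing arc.
\item[(T3) Feige~\cite{Fe}.] Consider formulas with $n$ variables and $r=5n/3$
clauses, where each clause has three distinct variables and each variable occurs
five times. For some rational $\varepsilon\in(0,1)$, it is NP-hard to distinguish
satisfiable formulas from those in which every assignment falsifies at least
$\varepsilon r$ clauses. We call the latter \emph{no-instances}.
\end{description}

\section{Hardness analysis and objective statement}\label{sec:hard}

We first state the main result. Its lower bounds are proved in this section. The
rest of the paper constructs algorithms that meet them.

\begin{thm}[Sharp overload thresholds]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Consider networks with one source and $k$ sinks. For every fixed $k\geq2$,
there is a polynomial-time $\rho_k$-algorithm, and $\Gap(\alpha)$ is strongly NP-hard
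for every rational $\alpha\in(1,\rho_k)$. Moreover, $\rho_k=(1+o(1))k/\ln k$, and
there is a $(1+o(1))k/\ln k$-algorithm that runs in polynomial time when $k$ is part
of the input.
\item[(b)] Consider networks with $K$ terminals. Under Assumption~\ref{as:feas}, a
maximum-capacity spanning tree has overload at most $K-1$. For every fixed $K\geq27$,
there is a polynomial-time $(K-2)$-algorithm. For every fixed $K\geq4$, $\Gap(K-2)$
is strongly NP-hard, even with two sources.
\item[(c)] There is a constant $c>0$ such that, on junction-free networks with
$m=O(N)$, $\Gap(cN/\ln N)$ is strongly NP-hard with one source and $\Gap(cN)$ is
strongly NP-hard with two sources.
\end{enumerate}
\end{thm}

Since $k<N$ and $K\leq N$, the algorithms of (a) and (b) match (c) up to constant
factors. Membership in NP was shown in~\cite{VBK}, so the feasibility problem is
strongly NP-complete. In particular, it has no pseudo-polynomial algorithm unless
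$\mathrm{P}=\mathrm{NP}$.

All reductions are assembled from one building block. Given a formula $\varphi$ as
in (T3) and a source node $s$, a \emph{stage} is built as follows.
\begin{enumerate}
\item Create \emph{spine} nodes $z_0,\dots,z_r$. For each literal of the $j$th
clause, create an \emph{occurrence} node and join it to $z_{j-1}$ and $z_j$ by
\emph{trunk} edges.
\item For the $i$th variable, create nodes $a_i,a_i'$ and join them by two paths of
\emph{feeder} edges. The interior nodes of one path are the positive occurrences of
the variable. Those of the other are its negative occurrences.
\item In a \emph{serial} stage, add feeder edges $a_i'a_{i+1}$ for $i<n$, and $a_n's$.
Its only \emph{load} is $a_1$. In a \emph{parallel} stage, add all feeder edges
$a_i's$. Its loads are $a_1,\dots,a_n$.
\end{enumerate}
A stage has $\Theta(n)$ nodes and edges, and will meet the rest of the network only
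at $z_0$, $z_r$ and $s$. Let $q$ be its number of loads. Put $\beta=1$ for a serial
stage and $\beta=\lceil\varepsilon n/3\rceil$ for a parallel stage, so that
$\beta\leq q$.

A \emph{traversal} is a $z_0$--$z_r$ path of trunk edges. It contains the whole spine
and one occurrence node of each clause. It \emph{blocks} a load of the stage if it
meets every path in the network from that load to $s$.

\begin{lem}[Blocking in a stage]\label{lem:stage}
If $\varphi$ is satisfiable, there are a traversal and $q$ feeder paths, one from
each load to $s$, that are pairwise node-disjoint except at $s$. If $\varphi$ is a
no-instance, every traversal blocks at least $\beta$ loads.
\end{lem}
\begin{proof}
Given a satisfying assignment, let the traversal use a true literal of each clause,
and connect each $a_i$ to $a_i'$ through the occurrences of the false literal.

Now let $\varphi$ be a no-instance and $Q$ a traversal. Call a variable
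\emph{conflicted} if $Q$ contains both a positive and a negative occurrence of it.
Set every other variable so that its occurrences on $Q$ are true, and set the
conflicted variables arbitrarily. Every false clause contains a conflicted variable.
Hence at least $\varepsilon r/5=\varepsilon n/3>0$ variables are conflicted.

A path from a load to $s$ that avoids $Q$ avoids the spine. It therefore stays in the
stage and uses only feeder edges. In a parallel stage, such a path from $a_i$
contains one of the two $a_i$--$a_i'$ paths of step~2. In a serial stage, it contains
one of them for every $i$. For a conflicted variable, both paths meet $Q$.
\end{proof}

A \emph{chain} consists of $L$ stages of the same type that share $s$. The last spine
node of each stage is identified with the first spine node of the next. Let $y$ and
$h$ be the first and last spine nodes of the chain. In the next two constructions,
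nodes with no stated value are junctions.

\emph{One source.} Add a trunk edge $hs$. Give $y$ demand $U$, and give every trunk
edge capacity $U$. In stage $j$, give each load demand $\delta_j$ and each feeder edge
capacity $\delta_j$. The source $s$ supplies all demand. Put
$F_j=U+\beta(\delta_1+\dots+\delta_j)$, with $F_0=U$.

\begin{lem}[Accumulation along the trunk]\label{lem:one}
If $\varphi$ is satisfiable, this network has a feasible tree. If $\varphi$ is a
no-instance, every tree $T$ satisfies
\[
\lambda(T)\geq\min\{F_0/\delta_1,\ \dots,\ F_{L-1}/\delta_L,\ F_L/U\}.
\]
\end{lem}
\begin{proof}
In the satisfiable case, take $hs$ and the paths of Lemma~\ref{lem:stage} in every
stage. They form a tree in which each edge carries exactly its capacity. Extend it to
a spanning tree.

For a no-instance, root $T$ at $s$ and let $P$ be its path from $y$ to $s$. A tree
path to $s$ that meets $P$ follows $P$ from then on. If $P$ uses only trunk edges, it
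contains a traversal of every stage and ends with $hs$. Then $y$ and all loads blocked
by these traversals are below $hs$, which carries at least $F_L$.

Otherwise, let $e$ be the first feeder edge of $P$, starting from $y$, and let it
belong to stage $j$. The part of $P$ before $e$ is a trunk path from $y$ to an
occurrence node of stage $j$. It contains traversals of stages $1,\dots,j-1$. Both $y$
and the loads blocked by these traversals are below $e$. Thus $e$ carries at least
$F_{j-1}$ and has capacity $\delta_j$.
\end{proof}

\emph{Two sources.} Start again from the chain, and add a feeder edge $sy$. Give
every load demand $1$ and every feeder edge capacity $1$. With $M=2Lq+1$, give every
trunk edge capacity $M$, and set $p_h=M$, $p_y=-(M+1)$ and $p_s=Lq+1$.

\begin{lem}[A single entry to the trunk]\label{lem:two}
If $\varphi$ is satisfiable, this network has a feasible tree. If $\varphi$ is a
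no-instance, every tree has a feeder edge that carries at least $L\beta+1$.
\end{lem}
\begin{proof}
In the satisfiable case, take $sy$ and the paths of Lemma~\ref{lem:stage}. They form a
tree that carries $M$ on its trunk edges and $1$ on its feeder edges. Extend it to a
spanning tree.

For a no-instance, let $P$ be the $h$--$y$ path of a tree $T$. Suppose that $P$ has a
feeder edge $e$. The component of $T-e$ containing $h$ does not contain $y$, so its
net supply is at least $M-Lq\geq L\beta+1$.

Otherwise $P$ contains a traversal of every stage and avoids $s$. Let $e$ be the first
edge of the tree path from $s$ to $P$. It is a feeder edge. The component of $T-e$
without $s$ contains $P$, and hence every blocked load. Its net demand is at least
$(M+1)-M+L\beta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
(a) Use one source and $L=k-1$ serial stages, so that there are $k$ sinks. Take $U=1$
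and $\delta_j=\alpha^{-1}(1+1/\alpha)^{j-1}$. Then $F_j=(1+1/\alpha)^j$ and
$F_{j-1}/\delta_j=\alpha$. Since $\alpha<\rho_k$, we also have $F_{k-1}/U>\alpha$.
Lemma~\ref{lem:one} gives the gap. After clearing denominators, the data are integers
that depend only on $k$ and $\alpha$.

(b) Use two sources and $L=K-3$ serial stages. The terminals are $s,h,y$ and the
$K-3$ loads. Lemma~\ref{lem:two} gives the gap $K-2$, with integer data of size $O(K)$.

(c) Use parallel stages, and assume that $n$ is large. For one source, take
$U=\beta$, $\delta_j=2^{j-1}$ and $L=\lceil\log_2\beta\rceil$. Then $F_j=2^j\beta$, so
every ratio in Lemma~\ref{lem:one} is at least $\beta$. Here $N=\Theta(n\log n)$, and
therefore $\beta=\Omega(N/\log N)$. For two sources, take $L=1$. Then $N=\Theta(n)$,
and Lemma~\ref{lem:two} gives the gap $\beta+1=\Omega(N)$. In both networks $m=O(N)$
and the data are polynomially bounded integers.

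It remains to remove the junctions. Multiply all nodal values by $N$ and all
capacities by $2N$. Then give each junction demand $1$, and raise the supply of $s$
accordingly. The last step changes each $p(S)$ by at most $N$. As the original
capacities satisfy $\bar x_e\geq1$, the new overload of any tree $T$ differs from
$\lambda(T)/2$ by at most $1/2$. Feasible trees stay feasible, and a gap $\alpha$
becomes a gap $(\alpha-1)/2$.
\end{proof}

The two-source network also settles the order of approximability of the objective
in~\eqref{eq:problem}, in the uncapacitated model of~\cite{Wa}, which allows junctions.

\begin{cor}[Losses with two sources]\label{cor:loss}
For some $c'>0$, it is NP-hard to approximate $\min_T\sum_{e\in T}C_ex_e(T)^2$ within
a factor $c'N$, even with two sources and polynomially bounded integer nodal values.
\end{cor}
\begin{proof}
Take the network of Lemma~\ref{lem:two} with one parallel stage. Set
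$C_e=\bar x_e^{-2}$ and drop the capacities. A satisfiable formula gives a tree of
cost at most $N-1$. For a no-instance, every tree costs at least
$(\beta+1)^2=\Omega(N^2)$.
\end{proof}

\section{Algorithm Design for a Radial Distribution of Bounded Overload}

This section treats one source $s$ and at most $k$ sinks, under
Assumption~\ref{as:feas}. The algorithm grows a tree $R$ from $s$. Let $W$ be the
current node set of $R$, and let $U$ be the largest capacity of an edge leaving $W$.
Sinks outside $W$ are \emph{pending}. Number them $1,\dots,t$ so that their demands
satisfy $d_1\geq\dots\geq d_t$, and put
\[
D_j=d_{j+1}+\dots+d_t\qquad(0\leq j\leq t).
\]

Each iteration either adds one edge of capacity $U$, or connects the $j$ largest
pending sinks at once through edges of capacity at least $d_j$. For the second
option, let $G_j$ be the graph on $V\setminus W$ formed by these edges. An
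\emph{outlet} is a node of $G_j$ joined to $W$ by an edge of capacity at least $d_j$.

\begin{defn}[Cover]
A \emph{$(\gamma,j)$-cover} is a family of node-disjoint trees in $G_j$ that together
contain the sinks $1,\dots,j$. Each tree must contain an outlet, and the sinks among
$1,\dots,j$ in it must have total demand at most $\gamma U$.
\end{defn}

\begin{lem}[Computing covers]\label{lem:cover}
We have $d_1\leq U$. For each $j\in\{1,\dots,t\}$, a $(1,j)$-cover exists, and it can
be found in polynomial time if $k$ is fixed. With $\gamma_k=2+4\lceil\log_2k\rceil$, a
$(\gamma_k,j)$-cover can be found in polynomial time when $k$ is part of the input.
\end{lem}
\begin{proof}
Root $T^\star$ at $s$. From each sink $i\leq j$, follow $T^\star$ towards $s$ until
the first node of $W$. Every edge on this path has capacity at least $d_i\geq d_j$.
Outside $W$, these paths form node-disjoint trees of $G_j$, each attached to $W$ by
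the parent edge $e$ of its top node. All sinks of such a tree are below $e$ in
$T^\star$, so their demand is at most $\bar x_e\leq U$. This gives a $(1,j)$-cover and
shows that $d_1\leq U$.

For fixed $k$, enumerate the partitions of $\{1,\dots,j\}$ into groups of demand at
most $U$, together with one outlet for each group. There are at most $(kN)^k$
choices. Test each one with (T1) in $G_j$.

For general $k$, give each sink $i\leq j$ the weight $w_i=\lceil kd_i/U\rceil\leq k$.
Each tree of a $(1,j)$-cover has weight at most $2k$. Hence the weights can be routed
in $G_j$ to the outlets with at most $2k$ units through each node. A maximum-flow
computation with node capacities finds an integral routing of this kind. Its value is
at most $k^2$, so it ends at no more than $k^2$ outlets.

Replace each edge of $G_j$ by two opposite arcs, add an arc from each of these outlets
to a new absorbing node of its own, and apply (T2). The routes of the sinks form
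node-disjoint trees, each with an outlet and with weight at most $2k(1+2\ln k)$. Since
$d_i\leq w_iU/k$, each tree has demand at most $(2+4\ln k)U\leq\gamma_kU$ from the
sinks $1,\dots,j$.
\end{proof}

Algorithm~\ref{alg:grow} uses $\gamma=1$ for fixed $k$ and $\gamma=\gamma_k$ otherwise.
It gives each option a score, which will bound the final overload of the edges that
the option adds, and takes an option of least score.

\begin{algorithm}[ht]
\caption{\textsf{Grow}}\label{alg:grow}
\begin{algorithmic}[1]
\Require Network with one source $s$, parameter $\gamma\in\{1,\gamma_k\}$
\State $R\gets$ the tree consisting of $s$
\While{some sink is pending}
\State $\sigma_0\gets D_0/U$, and $\sigma_j\gets(\gamma U+D_j)/d_j$ for $j=1,\dots,t$
\State Choose $j\in\{0,\dots,t\}$ with least $\sigma_j$
\If{$j=0$}
\State Add to $R$ an edge of capacity $U$ leaving $W$
\Else
\State Compute a $(\gamma,j)$-cover and add its trees to $R$
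\State Join each of these trees to $W$ by one edge of capacity at least $d_j$
\EndIf
\EndWhile
\State \Return any spanning tree containing $R$
\end{algorithmic}
\end{algorithm}

\section{Overload Analysis of the Generated Radial Distributions}

\subsection{Overload With One Source}

The next lemma runs the recurrence of Lemma~\ref{lem:one} backwards.

\begin{lem}[Guarantee of \textsf{Grow}]\label{lem:grow}
If $\rho>0$ and $\gamma(1+1/\rho)^{k-1}\leq\rho$, then \textsf{Grow} returns a tree of
overload at most $\rho$.
\end{lem}
\begin{proof}
Root the final tree at $s$, and consider an edge added in some iteration. Only sinks
that were pending at the start of that iteration can be below it. If $j=0$ was chosen,
the edge carries at most $D_0$ and has capacity $U$. If $j\geq1$ was chosen, the sinks
among $1,\dots,j$ below it lie in one tree of the cover. The edge then carries at most
$\gamma U+D_j$ and has capacity at least $d_j$. In both cases its ratio of flow to
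capacity is at most $\sigma_j$. Edges added after the loop carry no flow.

It remains to show that some score is at most $\rho$ in every iteration. Suppose that
$\sigma_j>\rho$ for all $j\geq1$, and write $A_j=\gamma U+D_j$. Then $d_j<A_j/\rho$, so
\[
A_{j-1}=A_j+d_j\leq(1+1/\rho)A_j .
\]
Since $A_t=\gamma U$, $t\leq k$ and $d_1\leq U\leq\gamma U$, we obtain
\[
D_0=d_1+D_1\leq A_1\leq\gamma U(1+1/\rho)^{k-1}\leq\rho U .
\]
Thus $\sigma_0\leq\rho$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(a)]
Each iteration adds a node and takes polynomial time by Lemma~\ref{lem:cover}. With
$\gamma=1$, Lemma~\ref{lem:grow} and~\eqref{eq:rho} give overload at most $\rho_k$.

With $\gamma=\gamma_k$, take $\rho=k/(\ln k-3\ln\ln k)$. For large $k$,
\[
\gamma_k(1+1/\rho)^{k-1}\leq\gamma_ke^{k/\rho}
=\frac{\gamma_kk}{(\ln k)^3}\leq\frac{k}{\ln k}\leq\rho .
\]
So the overload is at most $\rho=(1+o(1))k/\ln k$. The same inequality shows that
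$\rho_k\leq\rho\leq k$. Finally,
$\ln k\geq\ln\rho_k=(k-1)\ln(1+1/\rho_k)\geq(k-1)/(\rho_k+1)$, which gives
$\rho_k\geq(k-1)/\ln k-1$.
\end{proof}

\subsection{Overload With Several Sources}

Here we bound the net supply across a cut by the number of terminals, and describe
the cuts that come close to the bound.

\begin{lem}[Net supply across a cut]\label{lem:cut}
Let Assumption~\ref{as:feas} hold with $K$ terminals, and let every edge leaving
$S\subset V$ have capacity at most $u$. Then $|p(S)|\leq(K-1)u$. If $K\geq4$ and
$p(S)>(K-2)u$, then the flow of $T^\star$ is a sum of flows of values
$0<f_1\leq\dots\leq f_{K-1}\leq u$ on paths $P_1,\dots,P_{K-1}$ such that:
\begin{enumerate}
\item[(i)] each path runs from a source to a sink, and the pairs of ends form a tree
on the terminals;
\item[(ii)] the paths through any one edge use it in the same direction and have a
common end;
\item[(iii)] $f_3>2u/3$.
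\end{enumerate}
\end{lem}
\begin{proof}
Among the edges of $T^\star$ leaving $S$, choose an inclusion-minimal set $E_0$ such
that no component of $T^\star-E_0$ has terminals both inside and outside $S$. If $E_0$
is empty, then $p(S)=0$. Otherwise, by minimality, each edge of $E_0$ joins a
component with a terminal inside $S$ to a component with a terminal outside $S$. Every
component therefore has a terminal, and $|E_0|\leq K-1$.

Let $S'$ be the union of the components with a terminal inside $S$, and let $f_e$ be
the signed flow of $T^\star$ out of $S'$ on $e\in E_0$. Then
$p(S)=p(S')=\sum_{e\in E_0}f_e$ and $|f_e|\leq u$. This proves the first claim.

If $p(S)>(K-2)u$, then $|E_0|=K-1$ and all $f_e$ are positive. Each component has
exactly one terminal. It is a source if the component lies in $S'$, and a sink
otherwise. For each $e\in E_0$, send $f_e$ along $T^\star$ between the terminals of
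the two components that $e$ joins, from the source to the sink. The sum has net
outflow $p_v$ at every node $v$, so it is the flow of $T^\star$. Property (i) holds
because contracting the components leaves a tree. An edge of $E_0$ lies on one path.
The paths through an edge inside a component all start, or all end, at the terminal of
that component. This gives (ii). Finally, $3(u-f_3)\leq\sum_i(u-f_i)<u$ gives (iii).
\end{proof}

In a maximum-capacity spanning tree, every edge $e$ has the largest capacity in its
fundamental cut. Lemma~\ref{lem:cut} with $u=\bar x_e$ shows that this tree has
overload at most $K-1$. The following lemma removes the last unit and completes the
proof of Theorem~\ref{thm:main}. Its proof is in Appendix~\ref{app}.

\begin{lem}[Attaining $K-2$]\label{lem:last}
For every fixed $K\geq27$, there is a polynomial-time $(K-2)$-algorithm for networks
with $K$ terminals.
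\end{lem}

\section{Complexity}

The algorithms have the following costs.
\begin{itemize}
\item The maximum-capacity spanning tree takes $O(m\log m)$ comparisons.
\item \textsf{Grow} performs fewer than $N$ iterations. At most $k$ of them compute a
cover, since each cover connects a pending sink. With $\gamma=\gamma_k$, a cover needs
one maximum flow and one call to (T2).
\item The algorithms that attain $\rho_k$ and $K-2$ exactly make $N^{O(k)}$ and
$N^{O(K)}$ calls to (T1), respectively. They serve to locate the thresholds and are
not proposed for practical use.
\end{itemize}

\section{Demonstration Example}

A small case shows how the two sides of Theorem~\ref{thm:main}(a) fit together. Take
the one-source network with two serial stages, $U=4$, $\delta_1=2$ and $\delta_2=3$.
For a no-instance, the path from $y$ to $s$ can leave the trunk in the first stage,
leave it in the second, or stay on it. By Lemma~\ref{lem:one}, the overload is then at
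least $4/2$, $6/3$ or $9/4$, respectively.

For a satisfiable formula, run \textsf{Grow} with $\gamma=1$. In the first iteration
the pending demands are $4,3,2$, and the scores are $\sigma_3=4/2$, $\sigma_2=6/3$ and
$\sigma_1=\sigma_0=9/4$. These are the same three ratios. Choosing the demands so that
the ratios coincide gives $\rho_3\approx2.148$.

\section{Conclusions}

We replaced the weak NP-completeness of feasible radial reconfiguration by matching
upper and lower bounds on overload. The thresholds are exact for one source with any
fixed number of sinks, and for any fixed number $K\geq27$ of terminals. They are tight
up to constant factors for junction-free networks. A second source raises the threshold
by a logarithmic factor, and further sources do not change its order.

Three questions remain. For $4\leq K\leq26$, we only place the threshold between $K-2$
and $K-1$. We do not determine the leading constants for junction-free networks.
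Finally, our algorithms control overload alone, and the best simultaneous guarantee for
overload and losses is not addressed here.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
Compute a maximum-capacity spanning tree, and return it if its overload is at most
$K-2$. Otherwise, one of its fundamental cuts satisfies the second hypothesis of
Lemma~\ref{lem:cut}. Let $u$, $P_i$ and $f_i$ be as in that lemma. By (ii), every
subfamily of these path flows respects the capacities. In particular, all edges of
$P_i$ have capacity at least $f_i$.

The algorithm enumerates the $K^{K-2}$ trees on the terminals. By (i), one of them
lists the ends of the paths $P_i$, and its unique flow gives the values $f_i$. We
analyze this choice. A run that fails on another choice is discarded, and the best
spanning tree found is returned.

Write $p=p'+p''$, where $p'$ is the vector of net outflows of the flows on
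$P_3,\dots,P_{K-1}$, and $p''$ is that of the flows on $P_1,P_2$. Put
\[
\kappa=K-3,\qquad\theta=f_3,\qquad\Gamma=\sum_{i\geq3}f_i,\qquad\Pi=\max_v|p'_v| .
\]
By (iii), $\Gamma\leq\kappa u\leq\frac32\kappa\theta$. Let $G^\theta$ be the spanning
subgraph of $G$ formed by the edges of capacity at least $\theta$. It contains
$P_3,\dots,P_{K-1}$, so $p'$ sums to zero on each of its components. We construct two
forests in $G^\theta$ that route $p'$.

\emph{First forest.} By (i) and (ii), the union of $P_3,\dots,P_{K-1}$ is a forest that
routes $p'$ with at most $\Pi$ on each edge. Its leaves are terminals. Call its
terminals and its nodes of degree at least three \emph{key} nodes. There are at most
$2K$ of them, and they divide the forest into at most $2K$ paths. Enumerate the key
nodes, the pairs joined by these paths, and the first and last edge of each path. This
gives $N^{O(K)}$ choices. For each choice, look for disjoint interiors of the paths by
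(T1), in $G^\theta$ with the key nodes deleted. The flow on each path depends only on
the key nodes and the pairs. The correct choice therefore yields a forest that routes
$p'$ with overload at most $\Pi/\theta$. Extend it, by edges of zero flow, to a
spanning tree of each component of $G^\theta$.

\emph{Second forest.} Choose $v$ with $|p'_v|=\Pi$. Among $P_3,\dots,P_{K-1}$, the paths
with an end at $v$ have total value $\Pi$. After a change of sign if $v$ is a sink,
they define a feasible instance with one source and at most $\kappa$ sinks, in the
component of $G^\theta$ containing $v$. Run \textsf{Grow} with $\gamma=1$ on this
instance, and take any spanning tree of each other component. The remaining
source--sink pairs of $p'$ each lie in one component and have total value $\Gamma-\Pi$.
This forest thus routes $p'$ with overload at most $\rho_\kappa+(\Gamma-\Pi)/\theta$.

By averaging the two bounds, the better forest routes $p'$ with overload at most
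\[
\tfrac12(\rho_\kappa+\Gamma/\theta)\leq\tfrac12\rho_\kappa+\tfrac34\kappa .
\]

\emph{Completion.} Extend this forest to a spanning tree of $G$ by Kruskal's rule, in
decreasing order of capacity. On an edge $e$ of the forest, routing $p''$ adds at most
$f_1+f_2\leq2\theta\leq2\bar x_e$. Now let $e$ be a new edge. Its fundamental cut splits
no component of $G^\theta$, so $e$ carries none of $p'$. Also, $e$ has the largest
capacity in that cut. For $i\in\{1,2\}$, the ends of $P_i$ contribute flow to $e$ only
if the cut separates them. In that case $P_i$ crosses the cut, so $f_i\leq\bar x_e$.
Hence $e$ carries at most $2\bar x_e$. The final overload is at most
$\frac12\rho_\kappa+\frac34\kappa+2$.

Finally, put $\xi=\kappa/2-2$. Since $K\geq27$, we have $\xi\geq10$, and
\[
(1+1/\xi)^{\kappa-1}=(1+1/\xi)^{2\xi+3}\leq e^{2+3/\xi}\leq e^{2.3}<10\leq\xi .
\]
Thus $\rho_\kappa\leq\kappa/2-2$, and the overload is at most $\kappa+1=K-2$.
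\end{proof}

\end{document}
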